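# An Explicit Solution and an Order Formula for Unweighted $L_1$ Low-Pass FIR Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the frequencies at which an ideal low-pass response must be sampled for the interpolating type-I FIR filter to be $L_1$ optimal. The solution holds for every order and every pair of band edges, for the unit weight and for a class of reciprocal polynomial weights. The optimum is unique unless a certain sum of harmonic measures is a half-integer, in which case the optimal filters form an explicit segment. For the unit weight, the ripples of a nonconstant solution decrease strictly away from the transition band. For the same weight, the order needed for a peak error $\delta\le1/4$ is found to within a bounded number of taps. The bound is uniform in $\delta$ and in the transition width, provided that the band edges stay away from $0$ and $\pi$.**

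***Index Terms*—Elliptic functions, frequency sampling, harmonic measure, $L_1$ norm, order estimation, uniqueness.**

## I. Introduction

The shape of a linear-phase finite impulse response (FIR) filter is governed by the norm in which its error is measured. Grossmann and Eldar [1] proposed the $L_1$ norm, which in their examples gives flat bands at little cost in transition width. They characterized uniqueness through the number of sign changes of the optimal error. Having no closed form for the optimum, they computed it by a Newton method, and left the relation between order and peak error for future work.

Their iteration starts by interpolating the ideal response at equally spaced frequencies, and this guess is reported to be nearly optimal. This suggests a question: *can the sampling frequencies be written down in advance, so that the first guess is exactly optimal?*

The closest earlier result is due to Babenko and Kryakin [2]. They solved the unweighted problem with no transition band, using a Bernstein function with one free parameter. On disconnected sets, Akhiezer [3] found the monic polynomial of least $L_1$ norm on two intervals by elliptic functions. Peherstorfer [4] treated several intervals, and Yuditskii [5] treated entire functions. These three works fix a leading coefficient or a point value, rather than approximating a step. For a step on two intervals, Eremenko and Yuditskii [6] found the exact asymptotics of the *minimax* error. We know of no corresponding solution in $L_1$.

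In this paper we answer the question in the presence of a transition band, and use the answer to settle uniqueness, flatness and order estimation for the unit weight. Several tools are borrowed. Orthogonal sign functions have been built from bounded analytic functions since the work of Markov, Akhiezer and Krein [7]; see [8] for a weighted version. Our auxiliary pole is the two-band counterpart of the parameter in [2], and the use of a conformal map onto a slit domain follows [6].

Section II formulates the problem, and Section III constructs the optimal filters. Section IV describes their ripples. The order formula and a comparison with minimax filters are given in Section V, followed by examples in Section VI.

## II. Problem Formulation

### A. The Design Problem

Let $0<\omega_p<\omega_s<\pi$, $\Omega=[0,\omega_p]\cup[\omega_s,\pi]$ and $\Delta=\omega_s-\omega_p$. The desired response $D$ is $1$ on the passband and $0$ on the stopband. A type-I filter of order $N=2M$ has amplitude $A(\omega)=p(\cos\omega)$, where $p$ is a real polynomial of degree at most $M$. With $E=A-D$, we minimize

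$$\|E\|_1=\int_\Omega W(\omega)|E(\omega)|\,d\omega. \tag{1}$$

Throughout, $n=M+1$.

*Definition 1 (Admissible Weight):* A weight is admissible if $W(\omega)=1/\rho(\cos\omega)$, where $\rho$ is a real polynomial of degree at most $n$ that is positive on $[-1,1]$. Its poles $\zeta_1,\dots,\zeta_n$ are the zeros of $\rho$, with multiplicity, together with $n-\deg\rho$ copies of $\infty$.

The unit weight is admissible, with all its poles at $\infty$.

### B. Notations and Definitions

Put $x=\cos\omega$, $a=\cos\omega_s$ and $b=\cos\omega_p$. The bands become $P=[b,1]$ and $S=[-1,a]$. Let $g(\cdot,\zeta)$ and $\mu_\zeta$ be the Green function and harmonic measure of $\overline{\mathbb C}\setminus(P\cup S)$ with pole $\zeta$. Define

$$\sigma=\mu_\infty(P),\qquad \eta=\max_{[a,b]}g(\cdot,\infty),\qquad \Lambda=(\mathbb R\cup\{\infty\})\setminus[-1,1].$$

The maximum principle in $\overline{\mathbb C}\setminus[-1,1]$ gives

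$$\omega_p/\pi\le\sigma\le\omega_s/\pi. \tag{2}$$

We write $f[s,t]=(f(s)-f(t))/(s-t)$.

The harmonic measures are explicit. Let $k=\tan(\omega_p/2)/\tan(\omega_s/2)$, let $K,K'$ be the complete elliptic integrals for the modulus $k$, and put $\lambda=\pi K'/K$. The substitution

$$\frac{1-x}{1+x}=\tan^2\frac{\omega_p}{2}\,\operatorname{sn}^2(w,k) \tag{3}$$

maps the cylinder $0<\operatorname{Im}w<K'$, $w \bmod 2K$, conformally onto $\overline{\mathbb C}\setminus(P\cup S)$. The lower boundary covers $P$ and the upper boundary covers $S$.

As $\beta$ runs through $(0,1)$, the image $d$ of $w=i(1-\beta)K'$ runs once through $\Lambda$, and $\mu_d(P)=\beta$. Taking $d=\infty$ gives

$$\sigma=\frac1{K'}\int_0^{\omega_s/2}\frac{dy}{\sqrt{1-(1-k^2)\sin^2y}}. \tag{4}$$

By separation of variables on the cylinder, for $0\le s\le1$ the image of $[0,Ks]$ has $\mu_d$-measure

$$V(s,\beta)=\beta s+\frac2\pi\sum_{j\ge1}\frac{\sinh(j\beta\lambda)}{j\sinh(j\lambda)}\sin(j\pi s). \tag{5}$$

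## III. The Optimal Filter

### A. The Sampling Frequencies

For an admissible weight, let $\Sigma=\sum_j\mu_{\zeta_j}(P)\in(0,n)$. Choose an integer $m$ nearest to $\Sigma$, and put

$$\beta=m+\tfrac12-\Sigma\in[0,1].$$

If $0<\beta<1$, let $d\in\Lambda$ be the point with $\mu_d(P)=\beta$.

Otherwise $\Sigma\in\mathbb Z+\frac12$, which we call a *tie*. There are then two choices of $m$. We set $d=1$ for $\beta=1$ and $d=-1$ for $\beta=0$, with the convention $\mu_{\pm1}=0$, $g(\cdot,\pm1)=0$.

In all cases $\mu=\mu_d+\sum_j\mu_{\zeta_j}$ satisfies $\mu(P)\in\mathbb Z+\frac12$. Define

$$\theta(\omega)=\pi\mu([\cos\omega,1])-\pi\mu(P),\qquad \chi(\omega)=\operatorname{sign}\sin\theta(\omega). \tag{6}$$

The phase $\theta$ is continuous, increases strictly on each band, and vanishes on the transition band.

*Definition 2 (Nodes):* The nodes are the frequencies at which $\theta$ is a nonzero multiple of $\pi$. In a tie, the endpoint $\arccos d$ is also a node.

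Without a tie, $\theta$ runs from $-(m+\frac12)\pi$ to $(n-m+\frac12)\pi$. In a tie, this range is shorter by $\pi$ at the end where a node was added. Thus there are always $m$ passband nodes and $n-m$ stopband nodes. They determine a unique interpolant of $D$ of degree at most $M$.

*Theorem 1 (The Optimal Filters):* Let $W$ be admissible and $M\ge0$.

1. If $\Sigma\notin\mathbb Z+\frac12$, the interpolant of $D$ at the nodes is the unique minimizer of (1).
2. If $\Sigma\in\mathbb Z+\frac12$, the two choices of $m$ give distinct interpolants. The minimizers are exactly their convex combinations.

The proof uses two lemmas.

*Lemma 1:* For every polynomial $T$ of degree at most $M$,
$$\int_\Omega W(\omega)\chi(\omega)T(\cos\omega)\,d\omega=0.$$

*Proof:* See Appendix I. ■

*Lemma 2:* The interpolant satisfies $\chi E\ge0$ on $\Omega$. If $1\le m\le M$, it is strictly monotone between the two nodes nearest the transition band.

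*Proof:* If $m=0$, then $A\equiv0$, and $\chi=-1$ inside the passband. The case $m=n$ is symmetric.

Otherwise $p$ is nonconstant, and we use the classical Markov–Stieltjes count. Rolle's theorem gives $(m-1)+(n-m-1)=M-1$ zeros of $p'$ between consecutive nodes of the same band. Hence $p'$ has no other zeros, which proves monotonicity. It also shows that, as a function of $x$, the error has simple zeros at the nodes and no other zeros on the bands. Monotonicity gives $E(\omega_p)<0<E(\omega_s)$. So $E$ and $\chi$ have the same sign next to the band edges, and change sign at the same points. ■

*Proof of Theorem 1:* By Lemma 1, every filter satisfies

$$\|E\|_1\ge\int_\Omega W\chi E\,d\omega=-\int_0^{\omega_p}W\chi\,d\omega, \tag{7}$$

with equality exactly when $\chi E\ge0$. By Lemma 2 the interpolant attains this bound. Every minimizer therefore has $\chi E\ge0$, and so interpolates $D$ at all interior nodes. Without a tie there are $n$ of these, which proves part 1.

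In a tie there are $M$ interior nodes. Let $A_0$ and $A_\pi$ be the interpolants with the additional node $0$ and $\pi$, respectively. If they coincided, $p$ would be nonconstant and Rolle's theorem would give $M$ zeros of $p'$, which is impossible. Hence $A_\pi-A_0$ vanishes only at the interior nodes, and every minimizer has the form $(1-t)A_0+tA_\pi$.

Its error at $0$ is $t$ times the nonzero error of $A_\pi$. Since $\chi(0)\ne0$, optimality forces $t\ge0$. The same argument at $\pi$ gives $t\le1$. All such $t$ are optimal by convexity. ■

### B. The Unit Weight

For $W=1$ we have $\Sigma=n\sigma$. Formulas (3)–(6) then give the following design rule.

*Corollary 1 (Design Rule):* Let $W=1$ and $n\sigma\notin\mathbb Z+\frac12$. Let $m$ be the integer nearest to $n\sigma$, and $\beta=m+\frac12-n\sigma$. The optimal filter equals $1$ at the frequencies $z_1,\dots,z_m$ given by

$$\tan\frac{z_j}2=\tan\frac{\omega_p}2\,\operatorname{sn}(Ks_j,k),\qquad nV(s_j,\sigma)+V(s_j,\beta)=j-\tfrac12.$$

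It equals $0$ at the frequencies $z'_1,\dots,z'_{n-m}$ given by

$$\tan\frac{z'_j}2=\frac{\tan(\omega_s/2)}{\operatorname{sn}(Ks'_j,k)},\qquad nV(s'_j,1-\sigma)+V(s'_j,1-\beta)=j-\tfrac12.$$

Each node is thus found separately, by inverting an explicit increasing function on $[0,1]$.

The uniqueness test of [1] requires knowledge of an optimal filter. Theorem 1 decides uniqueness from the specifications alone.

*Corollary 2 (Uniqueness):* Let $W=1$. If $\sigma$ is irrational or has an odd denominator, the optimal filter is unique at every order. If $\sigma$ has denominator $2q$ in lowest terms, uniqueness fails exactly when $M+1$ is an odd multiple of $q$. The zero filter is optimal if and only if $(M+1)\sigma\le\frac12$.

*Proof:* The first two statements list the solutions of $n\sigma\in\mathbb Z+\frac12$. If $n\sigma\le\frac12$, we may take $m=0$. Otherwise there is an interior passband node, at which every minimizer equals $1$. ■

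## IV. The Shape of the Error

In this section $W=1$, $1\le m\le M$, and $A$ is the interpolant at the nodes. In a tie it may be either extreme filter. For the other minimizers, $|E|$ is the corresponding convex combination. Set

$$G=n\,g(\cdot,\infty)+g(\cdot,d),\qquad \ell(t)=1-t/d,\qquad \nu=\min(m,n-m),$$

where $\ell=1$ if $d=\infty$. Let $\Theta$ be analytic in the upper half-plane, with real part $G$, and real on $(a,b)$. Extend it across $(a,b)$ by reflection.

*Lemma 3:* On the bands, $\Theta(x+i0)=i\theta$. There is a real polynomial $\Pi$ of degree $n$, vanishing at the cosines of the nodes, such that

$$\sinh\Theta(t)=\sqrt{(t-a)(b-t)}\;\Pi(t)/\ell(t). \tag{8}$$

The function $G$ has exactly one critical point $c$ in $(a,b)$. With $\tau=G(c)$, the function
$$u=\sqrt{\tau^2-\Theta^2},\qquad u(a)=-\tau,\quad u(b)=\tau,$$
extends univalently to $U=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. Its inverse $X$ is defined on the whole strip $|\operatorname{Re}w|<L$, where $L=\pi(\nu-\frac12)$. Moreover, $X(iv)\to\infty$ as $v\to\pm\infty$.

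*Proof:* See Appendix II. ■

### A. Flatness

The next theorem gives an exact form to the flatness observed in [1].

*Theorem 2 (Decreasing Ripples):* Let $W=1$ and $1\le m\le M$. Inside each band,

$$|E(\omega)|=\frac{R(x)\,|\sin\theta(\omega)|}{\sqrt{(x-a)(x-b)}}, \tag{9}$$

where $R$ is positive and nonincreasing as $x$ moves away from the transition band. The successive peaks of $|E|$ decrease strictly in that direction. The largest errors in the two bands are $\delta_p=1-A(\omega_p)$ and $\delta_s=A(\omega_s)$.

*Proof:* By symmetry it suffices to treat $x\in P$. Let $x_i\in P$ and $y_j\in S$ be the cosines of the nodes. Lagrange interpolation gives

$$\frac{1-p(x)}{\Pi(x)}=\sum_j\frac1{\Pi'(y_j)(x-y_j)}. \tag{10}$$

Put $f(t)=\prod_i(x_i-t)^{-1}$. Up to a nonzero constant, (10) is the divided difference $Q(x)$ of $t\mapsto f(t)/(x-t)$ over the points $y_j$. All derivatives of this function are positive on $S$, so $Q>0$.

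The derivative of $(x+1)Q(x)$ is minus the divided difference of $f(t)(t+1)/(x-t)^2$. All derivatives of the latter function are nonnegative on $S$, so $(x+1)Q(x)$ is nonincreasing. Since $|1/d|\le1$, the function $\ell(x)/(x+1)$ is also nonnegative and nonincreasing. Now (8) gives (9), with $R$ a positive multiple of $\ell Q$.

Moving $\theta$ toward zero by $\pi$ preserves $|\sin\theta|$ and strictly increases the remaining factor in (9). This orders the peaks. By Lemma 2, the first peak lies at the band edge. ■

### B. The Size of the Error

Let $\gamma=u'(c)=\sqrt{\tau|G''(c)|}$, and define

$$\psi(x)=\sqrt{u[x,a]\,u[x,b]},\qquad \kappa(x)=\frac{\ell(x)\psi(x)\,u[x,c]}{\ell(c)\psi(c)\,\gamma}. \tag{11}$$

On the bands, $|u|=\sqrt{\tau^2+\theta^2}$ and $\psi=|\theta|/\sqrt{(x-a)(x-b)}$. With $r=\sqrt{\tau^2+v^2}$, put

$$I(\tau,\xi)=\frac1\pi\int_0^\infty\frac{r}{\sinh r}\,\frac{\xi\,dv}{\xi^2+v^2},$$

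$$F(\tau)=I(\tau,\tau)=\frac1\pi\int_0^\infty\frac{\tau\,dy}{\sinh(\tau\cosh y)}=\frac{2\tau}\pi\sum_{j=1,3,5,\dots}K_0(j\tau). \tag{12}$$

Here and below, $K_0$ and $K_1$ are modified Bessel functions.

*Theorem 3 (The Error Function):* Let $W=1$, $1\le m\le M$ and $\varepsilon=1/\nu+\tau/\nu^2$. If $\varepsilon$ is below an absolute constant, then for all $\omega\in\Omega$,

$$|E(\omega)|=\kappa(x)\left|\frac{\sin\theta}{\theta}\right|I\big(\tau,\sqrt{\tau^2+\theta^2}\big)\,(1+O(\varepsilon)), \tag{13}$$

and

$$\|E\|_1=\frac{4\tau}{\pi\gamma\sqrt{1-c^2}}\sum_{j=1,3,5,\dots}\frac{K_1(j\tau)}j\;(1+O(\varepsilon)). \tag{14}$$

The implied constants are absolute. In particular, $\delta_p=\kappa(b)F(\tau)(1+O(\varepsilon))$ and $\delta_s=\kappa(a)F(\tau)(1+O(\varepsilon))$.

*Proof:* See Appendix III. ■

## V. The Order Formula and Comparison With Minimax Filters

Since $y\coth y$ increases for $y>0$, differentiating the integral in (12) gives

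$$-(\log F)'(\tau)\ge\coth\tau-1/\tau. \tag{15}$$

The right side is positive and increasing. Thus $F$ decreases strictly from $\frac12$ to $0$. For large $\tau$, $F(\tau)\sim\sqrt{2\tau/\pi}\,e^{-\tau}$.

*Theorem 4 (Order Formula):* For each $\alpha>0$ there is a constant $C$ with the following property. Let $W=1$, $\alpha\le\omega_p<\omega_s\le\pi-\alpha$ and $0<\delta\le\frac14$. Put

$$M_\delta=F^{-1}(\delta)/\eta. \tag{16}$$

If $M\ge M_\delta+C$, every optimal filter has $|E|\le\delta$ on $\Omega$. If $C\le M\le M_\delta-C$, every optimal filter has $|E|>\delta$ at both band edges. Moreover, $\eta=\frac\Delta2(1+O(\Delta^2))$, with a constant depending only on $\alpha$.

*Proof:* All constants in this proof depend only on $\alpha$. On $(a,b)$,
$$g'(x,\infty)=\frac{c_\infty-x}{\sqrt{(1-x^2)(x-a)(b-x)}},$$
where $c_\infty$ makes the integral over $(a,b)$ vanish. Hence $2\eta=\int_a^b|g'|\asymp\Delta$.

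Write $x=x_0+y(b-a)/2$, where $x_0=(a+b)/2$. Then $c_\infty$ corresponds to $y=O(\Delta)$. On expanding $(1-x^2)^{-1/2}$ about $x_0$, the first-order terms cancel by parity. Both $2\eta$ and $\Delta$ therefore equal $(b-a)(1-x_0^2)^{-1/2}(1+O(\Delta^2))$. This proves the last claim.

Next fix $x\in(a,b)$. In the unit disc, $z\mapsto g(x,(z+1/z)/2)$ is the Poisson integral of nonnegative data on the transition arcs. For real $z$, the kernel $(1-z^2)/|e^{i\omega}-z|^2$ is at most $1/|\sin\omega|$. Thus $g(x,d)\le g(x,\infty)/\sin\alpha$, and

$$n\eta\le\tau\le(n+1/\sin\alpha)\,\eta. \tag{17}$$

By (2), $\nu\ge n\alpha/\pi-\frac12$, so $\varepsilon=O(1/n)$ for large $n$. Lemma 4 of Appendix III, applied to $u$ in (11), gives $(\log\kappa)'=O(1)$ on $[a,b]$. Since $\kappa(c)=1$, Theorem 3 yields

$$\log\delta_p,\ \log\delta_s=\log F(\tau)+O(\eta+1/n). \tag{18}$$

Let $\tau_0=F^{-1}(\frac14)\le F^{-1}(\delta)$, and suppose that $M\ge C$ and $|M-M_\delta|\ge C$. There are two cases.

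If $\tau\ge\tau_0/2$, then $1/n=O(\eta)$. By (17), $\tau-F^{-1}(\delta)$ has the sign of $M-M_\delta$ and modulus at least $(C-O(1))\eta$. By (15), $|\log F(\tau)-\log\delta|$ exceeds the error in (18) when $C$ is large.

If $\tau<\tau_0/2$, then $M<M_\delta$ and $\eta=O(1/n)$. Here $\log F(\tau)-\log\delta$ is bounded below by a positive constant, which again exceeds the error.

This proves both claims for the interpolants. In a tie they pass to convex combinations. ■

For a narrow transition band, (16) reads $N\approx4F^{-1}(\delta)/\Delta$. For example, $\delta=10^{-3}$ gives $N\approx30.7/\Delta$.

For fixed band edges, the minimax error is of exact order $M^{-1/2}e^{-M\eta}$ [6], [9]. By (17) and (18), the peak error of the unweighted $L_1$ filter is of exact order $M^{1/2}e^{-M\eta}$. The two criteria therefore have the same exponential rate, and the $L_1$ filter loses a factor of order $M$ at the band edges.

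## VI. Design Examples

*Example 1—Low-Pass Filter:* The first example of [1] has $\omega_p=0.474\pi$, $\omega_s=0.493\pi$, $N=64$ and $W=1$. By (2), $15.6<33\sigma<16.3$. Hence the optimum is unique, with 16 passband nodes and 17 stopband nodes. Here $\tau\approx1$, so Theorem 3 suggests a peak error of about $0.3$, attained at the band edges.

*Example 2—Half-Band Filter:* Let $W=1$ and $\omega_p+\omega_s=\pi$, so that $\sigma=\frac12$. The optimum is unique exactly when $M$ is odd. In that case $d=\infty$. On the passband, $\pi\mu_\infty([\cos\omega,1])=\arcsin(\sin\omega/\sin\omega_p)$, so the nodes are $z_j$ and $\pi-z_j$, where

$$\sin z_j=\sin\omega_p\,\sin\frac{(2j-1)\pi}{2(M+2)},\qquad j=1,\dots,\frac{M+1}2.$$

For $M=1$ this gives $2\sin z_1=\sin\omega_p$, which is precisely the condition $\int_\Omega\chi\cos\omega\,d\omega=0$.

## VII. Discussion

For admissible weights, the $L_1$ low-pass filter is a frequency sampling design whose nodes are known in advance. For the unit weight, the same construction determines the shape of the error and the required order.

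Other weights are solved here only approximately. If $1/\rho$ is admissible and $|\rho W-1|\le e<1$ on $\Omega$, the explicit filter for $1/\rho$ is within a factor $(1+e)/(1-e)$ of optimal for $W$. For band weights $W_p\ne W_s$, one may take $\rho=W_s^{-1}+(W_p^{-1}-W_s^{-1})p$, with $p$ the unweighted interpolant. For fixed edges and weights, Lemma 2, Theorem 2 and (18) show that this choice is admissible for large $M$, with $e$ exponentially small.

Exact formulas for unequal band weights and for multiband filters are not obtained. We have also not computed numerical values for the constants in Theorems 3 and 4.

## Appendix I
## Proof of Lemma 1

Let $J(z)=(z+1/z)/2$ and $G=g(\cdot,d)+\sum_jg(\cdot,\zeta_j)$. The poles of $G$ lie off $[-1,1]$ and are symmetric under conjugation. Hence there is a function $B$, analytic in the unit disc and real on $(-1,1)$, with $|B|=e^{-G\circ J}$.

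The function $G\circ J$ extends harmonically across the unit circle, except at the four band edges. Near them its gradient is $O(\mathrm{dist}^{-1/2})$. Thus $B$ is continuous on the closed disc, and we may take $B(1)=1$.

On the transition arcs, the normal derivative of $G\circ J$ vanishes by symmetry. On the bands, the density of $\mu$ is $\pi^{-1}\partial_yG(x+i0)$. The Cauchy–Riemann equations therefore give
$$\arg B(e^{i\omega})=\pi\mu([\cos\omega,1]),\qquad 0\le\omega\le\pi.$$
Since $\mu(P)\in\mathbb Z+\frac12$, we have $B(e^{i\omega})=\pm i|B|e^{i\theta(\omega)}$, with a fixed sign. So $B$ is unimodular on $\Omega$, and purely imaginary of modulus less than one on $(\omega_p,\omega_s)$.

The function $f=\arctan B$ has bounded real part, so it belongs to the Hardy space $H^2$. Now $\operatorname{Re}\arctan w$ equals $\frac\pi4\operatorname{sign}\operatorname{Re}w$ on the unit circle, and vanishes on $i(-1,1)$. Thus $\operatorname{Re}f(e^{i\omega})$ is even in $\omega$. Up to a fixed sign, it equals $\frac\pi4\chi(\omega)$ almost everywhere on $[0,\pi]$, including the transition band, where both vanish.

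Consider $f(z)\,T(J(z))/\rho(J(z))$. The zeros of $f$ cancel the zeros of the denominator. At the origin the product vanishes to order at least $(n-\deg\rho)-(M-\deg\rho)=1$. It is therefore an $H^2$ function with mean zero on the circle. Taking real parts, for real $T$, proves the lemma. ■

## Appendix II
## Proof of Lemma 3

As in Appendix I, the Cauchy–Riemann equations give $\Theta(x+i0)=i\theta$ on the bands. On the real points of $\Lambda$, $\operatorname{Im}\Theta$ is locally constant except for a jump of $\pi$ at $d$. Its values there lie in $\pi(\mathbb Z+\frac12)$.

Hence $\sinh^2\Theta$ is real on the real axis and extends by reflection to a rational function. Counting its poles, which are those of $e^{2G}$, shows that its degree is $2n+2$, or $2n$ in a tie. On the bands it equals $-\sin^2\theta$. It therefore vanishes at $a$ and $b$, and at least doubly at each interior node. These are all its zeros, and (8) follows. In a tie, $\ell$ cancels the factor of $\Pi$ belonging to the endpoint node.

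The standard formula for the Green functions of two intervals gives
$$\Theta'(t)=\frac{q(t)}{\ell(t)\sqrt{(1-t^2)(t-a)(b-t)}},\qquad\deg q\le2,$$
where $q/\ell$ is linear if $d\in\{\infty,\pm1\}$. The function $G$ has a critical point in $(a,b)$. For finite $d\in\Lambda$, it has another between the poles $d$ and $\infty$. These exhaust the zeros of $\Theta'$, and each is simple.

Thus $\Theta$ is a Schwarz–Christoffel map. Following its boundary values shows that it maps the upper half-plane conformally onto the half-strip
$$\operatorname{Re}\Theta>0,\qquad\theta(0)<\operatorname{Im}\Theta<\theta(\pi),$$
slit along $(0,\tau]$. For finite $d\in\Lambda$ there is one more slit, a horizontal ray at distance $\pi$ from a side. The channel between this ray and that side corresponds to $t=d$.

In every case the image contains $\{\operatorname{Re}\Theta>0,\ |\operatorname{Im}\Theta|<L\}\setminus(0,\tau]$. The ray $(\tau,\infty)$ lies in the channel corresponding to $t=\infty$.

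The map $\Theta\mapsto i\sqrt{\Theta^2-\tau^2}$ takes the right half-plane, slit along $(0,\tau]$, conformally onto the upper half-plane. So $u$ maps the upper half-plane univalently into itself, and is real and increasing on $(-1,1)$. Reflection makes it univalent on $U$.

Finally, $\Theta^2=\tau^2-u^2$ implies
$$2(\operatorname{Im}\Theta)^2=|\Theta^2|-\operatorname{Re}\Theta^2\le|u|^2+\operatorname{Re}u^2=2(\operatorname{Re}u)^2.$$
Together with $|u(\pm1)|\ge L$, this shows that $u(U)$ contains the strip $|\operatorname{Re}w|<L$. ■

## Appendix III
## Proof of Theorem 3

We first record some distortion estimates.

*Lemma 4:* Let $f$ be univalent in a domain containing the disc $|w-w_0|<r_0$. Let $y$ be a value omitted by $f$, and $\xi$ any point of the domain. Then, at $w=w_0$,
$$\left|\frac{f''}{f'}\right|\le\frac4{r_0},\qquad\left|\frac{f'}{f-y}\right|\le\frac4{r_0},\qquad\big|\partial_w\log f[w,\xi]\big|\le\frac{10}{r_0}.$$

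*Proof:* The first two bounds are Bieberbach's inequality and Koebe's one-quarter theorem [10]. The third expression is
$$\frac{f'(w_0)}{f(w_0)-f(\xi)}-\frac1{w_0-\xi}.$$
For $|\xi-w_0|\ge r_0/2$, the second bound on the disc of radius $r_0/2$ shows that its modulus is at most $8/r_0+2/r_0$. It is analytic in $\xi$, so the maximum principle covers the remaining points. ■

*An exact integral.* Let $\Gamma$ be the curve $X(iv)$, $v\in\mathbb R$. It tends to $\infty$ at both ends and crosses the real axis only at $c$, upward. For $x\in P$, the residues to the left of $\Gamma$ and (10) give

$$-E=\frac{\Pi(x)}{2\pi i}\int_\Gamma\frac{dt}{\Pi(t)(x-t)}.$$

For $x\in S$, the residues to the right give the same formula.

By continuity we may assume $|x|<1$. Put $\xi=u(x)$, so that $|\xi|\ge\tau$. Since $\psi^2=\Theta^2/((t-a)(b-t))$, identity (8) says that $\Pi=\ell\psi\sinh\Theta/\Theta$. On $\Gamma$ we have $\Theta=r$. Therefore

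$$-E=\ell(x)\psi(x)\frac{\sin\theta}\theta\cdot\frac1{2\pi}\int_{-\infty}^\infty\varphi(v)\frac{H(iv)}{\xi-iv}\,dv, \tag{19}$$

where
$$\varphi(v)=\frac r{\sinh r},\qquad H(w)=\frac{X'(w)\sqrt{X[w,\tau]\,X[w,-\tau]}}{\ell(X(w))\,X[w,\xi]}.$$

We have $\ell(x)\psi(x)H(0)=\kappa(x)$. Replacing $H(iv)$ by $H(0)$ in (19) thus gives the main term of (13).

*Variation of $H$.* The function $X$ omits $d$, so Lemma 4 gives
$$|H'/H|\le28/(L-|\operatorname{Re}w|).$$
By Cauchy's estimate, $H''/H=O(L^{-2})$ on the imaginary axis. Also $H$ is real on the real axis. For $v\ge0$, Taylor's formula yields

$$\operatorname{Re}\frac{H(iv)}{H(0)}=1+O\Big(\frac{v^2}{L^2}e^{28v/L}\Big),\qquad\operatorname{Im}\frac{H(iv)}{H(0)}=O\Big(\frac vLe^{28v/L}\Big). \tag{20}$$

*The error in (13).* Let $v_0=\sqrt{1+\tau}$. Since $r-\tau=v^2/(r+\tau)$,

$$r-\tau\le1\quad(0\le v\le v_0),\qquad r-\tau\ge\frac v{3v_0}\quad(v\ge v_0). \tag{21}$$

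As $\varphi\asymp(1+r)e^{-r}$, it follows that $\varphi\asymp\varphi(0)$ on $[0,v_0]$, and that $\varphi(v)=O(\varphi(0)e^{-v/(6v_0)})$ for all $v\ge0$. With $h=\min(1,v_0/|\xi|)$, the first fact shows that $I(\tau,|\xi|)$ is at least an absolute multiple of $\varphi(0)h$.

For small $\varepsilon$ we have $L\ge336v_0$, so $e^{28v/L}\le e^{v/(12v_0)}$. Pair $v$ with $-v$ in (19) and use (20). After division by $H(0)$, the error in the integral is at most a constant times
$$\Big(\frac{|\xi|}{L^2}+\frac1L\Big)\int_0^\infty\varphi(v)e^{28v/L}\frac{v^2\,dv}{\xi^2+v^2}=O\left(\Big(\frac{|\xi|}{L^2}+\frac1L\Big)\varphi(0)\,v_0h^2\right).$$

Now $|\xi|h\le v_0$, and $|\xi|\ge\tau$ gives $v_0h\le2$. The relative error is therefore $O(v_0^2/L^2+1/L)=O(\varepsilon)$. This proves (13).

*The optimal value.* In the upper half-plane let
$$\Phi(t)=\frac{\operatorname{artanh}e^{-\Theta(t)}}{\sqrt{1-t^2}}.$$
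This function has integrable boundary singularities and is $O(|t|^{-n-1})$ at infinity. Its boundary values are real on $(c,b)$. They are also real on $(1,\infty)$, where the numerator and denominator are both imaginary. On $P$, the numerator has imaginary part $-\frac\pi4\chi$.

Deform the upper half of $\Gamma$ onto $(c,\infty)$ and use (7). This gives
$$\|E\|_1=\frac4\pi\int_0^\infty\operatorname{artanh}(e^{-r})\operatorname{Re}H_1(iv)\,dv,\qquad H_1=\frac{X'}{\sqrt{1-X^2}}.$$

Since $X$ omits $\pm1$, Lemma 4 shows that $H_1$ also satisfies (20). Replace $H_1(iv)$ by $H_1(0)=1/(\gamma\sqrt{1-c^2})$. On $[0,v_0]$ this causes a relative error $O(v_0^2/L^2)$.

For $v\ge v_0$ we have $\operatorname{artanh}e^{-r}=O(e^{-r})$. By (21), the error from this range is $O(H_1(0)e^{-\tau}v_0^3/L^2)$, while the main integral is at least $H_1(0)v_0e^{-\tau-1}$. The total relative error is therefore $O(\varepsilon)$.

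Expanding $\operatorname{artanh}$ in its power series and using $\int_0^\infty e^{-jr}dv=\tau K_1(j\tau)$ proves (14). ■
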